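\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\dist}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{The cost of preserving circulant structure in matrix sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jhurani's sparsification algorithm returns a circulant matrix whenever its
input is circulant. We show that this property can cost almost all of the
available sparsity when quality is measured by spectral equivalence. For every
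$\delta>0$ and every sufficiently large power of two $n$, we construct a real
symmetric positive definite circulant $A$ of size $n$, and a symmetric $X$ with
at most four non-zeros per row, such that all eigenvalues of $A^{-1}X$ are
within $1/n$ of one. In contrast, every circulant $C$ with
$\kappa(A^{-1}C)\le n^4$ has at least $n^{1-\delta}$ non-zeros per row. The
condition number of $A$ is bounded by a power of $n$ that depends on $\delta$.
If it may be superpolynomial, the lower bound becomes
$n\,2^{-5\sqrt{\log_2 n}}$. For graph Laplacians, the corresponding cost is
known to be only logarithmic.

We also relate the cost to the conditioning of the input. If $A$ is spectrally
equivalent to a matrix with a bounded number of non-zeros per row, it is
spectrally equivalent to a circulant with $O(\kappa(A)\log n)$ non-zeros per
row. Examples with $\kappa(A)$ up to order $\sqrt n$ show that, for Hermitian
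positive definite circulants, this is sharp apart from the logarithm.
\end{abstract}

\begin{keyword}
Sparsification \sep Spectral equivalence \sep Circulant matrices \sep
Lower bounds \sep Exponential sums
\end{keyword}

\end{frontmatter}

\section{Introduction}

We study how many non-zeros it costs to make a sparse preconditioner share the
structure of the matrix it approximates. The question comes from the work of
Jhurani~\cite{J1,J2}, who lists the preservation of structure as the first
objective of sparsification. He proves that his algorithm maps each of several
matrix subspaces into itself, the circulant and skew-circulant matrices among
them~\cite[Section 5]{J1}. He also notes that it need not find the
preconditioner with the best condition number, the goal pursued
in~\cite{Greenbaum}. This leaves open how close to the best \emph{any}
structure-preserving algorithm can come.

Our main contribution is an example showing that, for circulant matrices, the
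loss is nearly as large as it could be. Let $\delta>0$ and let $n$ be a large
power of two. We construct a real symmetric positive definite circulant $A$ of
size $n$, with $\kappa(A)\le n^{c(\delta)}$, and a real symmetric $X$ with at
most four non-zeros per row, such that
$$
(1-1/n)\,A \preceq X \preceq (1+1/n)\,A .
$$
However, every circulant $C$ with $\kappa(A^{-1}C)\le n^4$ has at least
$n^{1-\delta}$ non-zeros per row. The matrix $C$ may be complex and
non-Hermitian, and may have any pattern. With a superpolynomial $\kappa(A)$ the
lower bound becomes $n^{1-o(1)}$, while $A$ itself has at most $n$ non-zeros
per row. A variant holds for all large $n$, including primes. There $X$ has at
most $n^{\delta}$ non-zeros per row and $C$ needs at least a constant times
$n/\log^2 n$.

These bounds do not depend on how the circulant is chosen. They cannot be
avoided by changing the pattern selection rule or the misfit functional
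of~\cite{J1}, as long as circulant matrices are still preserved.

The closest earlier results concern graph Laplacians. At fixed accuracy, every
such matrix has a spectral sparsifier with $O(n)$ non-zeros~\cite{BSS}, whereas
an expanding Cayley graph of an abelian group must have degree
$\Omega(\log n)$~\cite{AR}. Sparsifiers of Cayley graphs that are again Cayley
graphs, of polylogarithmic degree, were obtained in~\cite{KPS} for binary
vector spaces and in~\cite{BKLM,HLMPZ} for all finite groups. The optimal
logarithmic order for abelian groups was reached in~\cite{BKMT}. Thus circulant
structure costs a logarithmic factor for Laplacians, and we know of no larger
separation in the literature for positive definite circulants.

Other negative results address different questions. The lower bounds
of~\cite{BKLM} for sums of semidefinite matrices require the output to be a
reweighted sub-sum of the input. The limitations of circulant preconditioners
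in~\cite{ST} concern multilevel Toeplitz inputs, which are not themselves
circulant. Dvir and Liu~\cite{DL} approximate circulant matrices by sparse
unstructured ones, but with an error of low rank, not an error that is small in
energy.

The matrices in our main example are ill-conditioned, and some ill-conditioning
is necessary. We show that if a positive definite circulant $A$ is spectrally
equivalent to a matrix with boundedly many non-zeros per row, then a circulant
with $O(\kappa(A)\log n)$ non-zeros per row does almost as well. A second
example, for $\kappa(A)$ up to order $\sqrt n$, shows that a Hermitian positive
definite circulant may need $\Omega(\kappa(A))$ non-zeros per row.

We stress that the quality of the unstructured matrix $X$ is measured by the
eigenvalues of $A^{-1}X$, which govern the preconditioned conjugate gradient
method. We make no claim about the singular values of $A^{-1}X$. In fact we
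show that the misfit functional of~\cite{J1} cannot detect the separation at
all.

The paper is organized as follows. Section~\ref{sec:measure} defines the
quantity to be bounded and treats the cases in which structure is cheap.
Section~\ref{sec:lower} proves that a circulant whose eigenvalues have a sharp
cutoff cannot be sparse. Section~\ref{sec:construction} constructs a sparse
matrix that is spectrally equivalent to such a circulant.
Section~\ref{sec:four} reduces it to four non-zeros per row and collects the
main results in Corollary~\ref{cor:main}. Section~\ref{sec:kappa} gives the
bounds in terms of $\kappa(A)$.

\section{A sparsity measure for circulant preconditioners}
\label{sec:measure}

\subsection{Notation}

Rows and columns of a matrix of size $n$ are indexed by the integers modulo
$n$, and $e_x$ is a coordinate vector. The symbol $\norm{\cdot}$ denotes the
Euclidean or spectral norm, and $\kappa(Y)=\norm{Y}\norm{Y^{-1}}$. For
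Hermitian positive definite $A$ and $X$, let $\kappa(X,A)$ be the ratio of the
largest to the smallest eigenvalue of $A^{-1}X$. For Hermitian $X$ we write
$X\approx_\eps A$ if $(1-\eps)A\preceq X\preceq(1+\eps)A$, that is, if
$\norm{A^{-1/2}(X-A)A^{-1/2}}\le\eps$.

Put $\omega(t)=\exp(2\pi\mathrm{i}t)$, and let $\dist{t}$ be the distance from
$t$ to the nearest integer. The Fourier vectors are
$f_j(x)=n^{-1/2}\omega(jx/n)$, and the cyclic shift is $(Su)(x)=u(x+1)$. A
circulant $C=\sum_\xi c_\xi S^\xi$ satisfies $Cf_j=y_jf_j$, where
$$
y_j=\sum_\xi c_\xi\,\omega(\xi j/n).
$$
We call $y$ the \emph{symbol} of $C$. The number of non-zeros in a row of $C$
is the number of non-zero $c_\xi$. If $A$ is a positive definite circulant with
symbol $a$, then $\kappa(A^{-1}C)$ is the ratio of the largest to the smallest
of the numbers $\abs{y_j}/a_j$.

For an integer $Q\ge1$ we use the kernel
$\psi_Q(t)=Q^{-1}\sum_{\nu=0}^{Q-1}\omega(\nu t)$. It satisfies
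$\int_0^1\abs{\psi_Q}^2=1/Q$. Since
$\abs{\psi_Q(t)}=\abs{\sin\pi Qt}/(Q\abs{\sin\pi t})$, we also have
\begin{equation}
\label{eq:psi}
\abs{\psi_Q(t)}\le\min\Big(1,\frac1{2Q\dist{t}}\Big),
\qquad
\abs{\psi_Q(t)}\ge\frac2\pi \quad\text{if } \dist{t}\le\frac1{2Q}.
\end{equation}

\subsection{The sparsest circulant preconditioner}

\begin{definition}
For a Hermitian positive definite circulant $A$ and $K\ge1$, let $s(A,K)$ be
the least number of non-zeros per row in a non-singular complex circulant $C$
with $\kappa(A^{-1}C)\le K$.
\end{definition}

A lower bound for $s(A,K)$ applies to more than circulant matrices. By a
\emph{cyclic diagonal} we mean the set of positions $(x,x+\xi)$ for a fixed
$\xi$.

\begin{lemma}
\label{lem:average}
If $X$ is Hermitian positive definite and $\kappa(X,A)\le K$, then $X$ has
non-zeros on at least $s(A,K)$ cyclic diagonals.
\end{lemma}
\begin{proof}
The matrix $C=n^{-1}\sum_\xi S^\xi XS^{-\xi}$ is circulant and uses no cyclic
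diagonal that $X$ does not use. Since $A$ commutes with $S$, any bounds
$\lambda_1A\preceq X\preceq\lambda_2A$ also hold for $C$. Hence
$\kappa(A^{-1}C)\le K$.
\end{proof}

\subsection{Cases in which structure is cheap}

Averaging over all $n$ shifts can fill in a sparse matrix. Averaging over a
symmetry of order two cannot.

\begin{proposition}
\label{prop:involution}
Let $P$ be a unitary matrix with one non-zero in each row. Let
$\tau(Y)=PYP^*$ or $\tau(Y)=PY^TP^*$, and assume that $\tau\circ\tau$ is the
identity. If $\tau(A)=A$, $X\approx_\eps A$, and $X$ has at most $k$ non-zeros
per row, then $X'=(X+\tau(X))/2$ satisfies $\tau(X')=X'$ and
$X'\approx_\eps A$, and has at most $2k$ non-zeros per row.
\end{proposition}
\begin{proof}
On Hermitian matrices, $\tau$ preserves the order $\preceq$ and the largest
number of non-zeros in a row.
\end{proof}

For Hermitian positive definite inputs, this covers the real symmetric,
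complex-symmetric, centrosymmetric, persymmetric and skew-Hamiltonian subspaces
of~\cite{J1}. The only other proper restrictions on such inputs in that list
are the circulant and skew-circulant ones. These two are exchanged by the
unitary diagonal similarity with entries $\omega(x/(2n))$, $0\le x<n$. All our
results therefore have counterparts for complex Hermitian skew-circulant
matrices.

Circulant structure is free if quality is measured by the misfit
of~\cite{J1}. For non-singular $A$, this is
$$
J(X;A)=\tfrac12\norm{(X-A)A^{-1}}_F^2+\tfrac12\norm{A^{-1}(X-A)}_F^2 .
$$

\begin{proposition}
\label{prop:misfit}
Let $A$ be a non-singular circulant, and let $X$ have at most $k$ non-zeros in
each row and each column. Then some circulant $C$ with at most $k$ non-zeros
per row has $J(C;A)\le J(X;A)$.
\end{proposition}
\begin{proof}
By transposing if necessary, assume that the first term of $J(X;A)$ is not
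larger than the second. Let $x$ index a row of least norm in $(X-A)A^{-1}$, and
let $C$ be the circulant whose row $x$ equals that of $X$. All rows of
$(C-A)A^{-1}$ have this least norm. Since circulants commute,
$J(C;A)=\norm{(C-A)A^{-1}}_F^2\le\norm{(X-A)A^{-1}}_F^2\le J(X;A)$.
\end{proof}

\section{A lower bound for symbols with a sharp cutoff}
\label{sec:lower}

In this section we show that a sparse circulant of moderate norm cannot have a
symbol that is small on a long interval and large at the very next frequency.

\subsection{An estimate for exponential sums}

The next lemma is a finite version of the theorem of F.~and M.~Riesz, which
says that a measure on the circle whose Fourier coefficients vanish on one side
is absolutely continuous. We adapt the classical proof by powers of a bounded
analytic function~\cite{Koosis}. Testing an exponential sum against a
polynomial is also the basis of Tur\'an's method~\cite[Chapter 5]{Montgomery}.
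See~\cite{EKV} for other lower bounds on exponential sums with constrained
coefficients.

We use the Fej\'er--Riesz theorem in the following form. A strictly positive
trigonometric polynomial of degree $d$ equals $\abs{p(\omega(t))}^2$ for some
polynomial $p$ of degree at most $d$ with no zeros in the closed unit disc.

\begin{lemma}
\label{lem:riesz}
Let $L\ge16$ and $H\ge1$ be integers, and let
$g(h)=\sum_{\nu=1}^s\beta_\nu\,\omega(ht_\nu)$ with real $t_\nu$. Assume that
$$
g(0)=1,\qquad \sum_{\nu=1}^s\abs{\beta_\nu}\le2^L,\qquad
\sum_{h=1}^H\abs{g(h)}\le\frac15 .
$$
Then $s\ge H/(250L^2)$.
\end{lemma}
\begin{proof}
Put $r=50L$, $Q=\lfloor H/r\rfloor+1$ and $\rho=1/(2Q)$. Choose a maximal
subset $\Omega$ of the points $t_\nu$ whose mutual distances modulo one are at
least $\rho$. Define
$$
\phi(t)=1-\frac1{12}\sum_{u\in\Omega}\abs{\psi_Q(t-u)}^2 .
$$
This is a trigonometric polynomial of degree at most $Q-1$.

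On each of the two half circles starting at $t$, the successive points of
$\Omega$ are at distances at least $0,\rho,2\rho,\ldots$ from $t$.
By~\eqref{eq:psi}, the sum above is at most $2(1+\pi^2/6)<6$. Hence
$1/2\le\phi\le1$. Every $t_\nu$ is within $\rho$ of $\Omega$, so
$$
\phi(t_\nu)\le1-\frac1{3\pi^2}\le\exp(-1/30).
$$
Using $\ln\phi\ge-2(1-\phi)$, we also get $\int_0^1\ln\phi\ge-s/(6Q)$.

Let $p$ be the Fej\'er--Riesz factor of $\phi$, and write
$F(z)=p(z)^r=\sum_hF_hz^h$. The degree of $F$ is at most $r(Q-1)\le H$. Since
$\abs F\le1$ on the unit circle, $\abs{F_h}\le1$ for all $h$. The mean value
property of $\ln\abs p$ gives
\begin{equation}
\label{eq:F0}
\abs{F_0}=\exp\Big(\frac r2\int_0^1\ln\phi\Big)\ge\exp\Big(-\frac{rs}{12Q}\Big).
\end{equation}
On the other hand,
$$
F_0=\sum_{\nu=1}^s\beta_\nu F(\omega(t_\nu))-\sum_{h=1}^HF_h\,g(h).
$$
The first sum has modulus at most $2^L\exp(-r/60)$, which is at most $\exp(-2)$
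because $L\ge16$. Thus $\abs{F_0}\le\exp(-2)+1/5<\exp(-1)$. Comparing
with~\eqref{eq:F0} gives $s>12Q/r>12H/r^2\ge H/(250L^2)$.
\end{proof}

\subsection{Application to circulant matrices}

\begin{theorem}
\label{thm:lower}
Let $m\ge16$ and $L\ge16$ be integers, $R\ge m^4$, and $N=\lfloor m/8\rfloor$.
Let $A$ be a Hermitian positive definite circulant of size $m$ whose symbol
satisfies
$$
a_j\le2^L \text{ for all } j,\qquad a_j\le2\text{ for }\abs j\le N,\qquad
a_{N+1}\ge R^2/4 .
$$
Then $s(A,R)\ge m/(2000L^2)$.
\end{theorem}
\begin{proof}
Let $C=\sum_\xi c_\xi S^\xi$ have $s$ non-zero coefficients and
$\kappa(A^{-1}C)\le R$. Scale $C$ so that its symbol satisfies
$a_j\le\abs{y_j}\le Ra_j$. Fourier inversion gives $\abs{c_\xi}\le R\,2^L$.

The function $g(h)=y_{N+1-h}/y_{N+1}$ is an exponential sum with $s$ terms and
$g(0)=1$. The moduli of its coefficients add up to at most
$mR\,2^L\cdot4/R^2\le2^L$. For $1\le h\le H:=2N+1$ we have
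$\abs{g(h)}\le8/R$, so $\sum_{h=1}^H\abs{g(h)}\le8m/R\le1/5$. Since
$H\ge m/8$, Lemma~\ref{lem:riesz} gives the result.
\end{proof}

\section{A sparse matrix with a sharp cutoff}
\label{sec:construction}

We now construct a circulant that satisfies the hypotheses of
Theorem~\ref{thm:lower} and is nevertheless spectrally equivalent to a sparse
matrix. All matrices in this section have size $m$.

\subsection{Overview of the construction}

We build the cutoff in several levels. Each level raises the symbol on a short
interval just to the right of the origin and leaves it almost unchanged on the
left. For an interval of length $\gamma$, a band circulant that does this has
at least about $1/\gamma$ diagonals. We keep only the entries whose
\emph{midpoint} lies on a grid of spacing about $1/\gamma$, and rescale them.

This restores sparsity but couples different frequencies, as coarse grids do in
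the Fourier analysis of multigrid methods~\cite{Brandt}. Because we sample
midpoints, a frequency is coupled only to its approximate mirror image. One
member of each coupled pair therefore lies on the right, where earlier levels
have already made the symbol large.

For spectral equivalence, an off-diagonal entry need only be small compared
with the geometric mean of the two diagonal entries. So the coupling is
harmless if the weight of each level is much smaller than the square root of
the preceding weight.

\subsection{Windows and midpoint sampling}

\begin{lemma}
\label{lem:window}
Let $\mathcal I$ be an arc of $\mathbb R/\mathbb Z$, let $0<\eta\le1/8$, and
let $L\ge1$ be an integer. There is a trigonometric polynomial $W$ of degree at
most $5L/\eta$ such that $0\le W\le1$, $W\ge1/2$ on $\mathcal I$, and
$W\le2^{-L}$ at all points whose distance from $\mathcal I$ is at least $\eta$.
\end{lemma}
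\begin{proof}
Let $Q=\lceil5/\eta\rceil$. By~\eqref{eq:psi},
$\int_0^1\abs{\psi_Q}^{2L}\ge(2/\pi)^{2L}/Q$ and
$$
\int_{\dist t\ge\eta/2}\abs{\psi_Q}^{2L}
\le2\int_{\eta/2}^\infty(2Qt)^{-2L}\,dt\le\frac{5^{1-2L}}{Q}.
$$
So the probability density proportional to $\abs{\psi_Q}^{2L}$ has mass at most
$5(\pi/10)^{2L}\le2^{-L}$ on $\dist t\ge\eta/2$. Its degree is
$L(Q-1)\le5L/\eta$. Let $W$ be its convolution with the indicator function of
the $\eta/2$-neighborhood of $\mathcal I$.
\end{proof}

\begin{lemma}
\label{lem:midpoint}
Let $L\ge1$ and $1\le\Delta\le m$ be integers, and let $W$ be a real-valued
trigonometric polynomial of degree at most $d\le5Lm$. There is a Hermitian
matrix $Y$ with at most $12L(2d/\Delta+1)$ non-zeros per row such that
\begin{equation}
\label{eq:entries}
f_j^*Yf_{j'}=V\Big(\frac{j'-j}m\Big)\,W\Big(\frac{j+j'}m\Big)
\quad\text{for all } j,j'.
\end{equation}
Here $V$ has period one, $V(0)=1$, $\abs V\le1$, and $\abs{V(h/m)}\le2^{-L}$
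for all integers $h$ with $0<\dist{h/m}\le1/(2\Delta)$.
\end{lemma}
\begin{proof}
Let $Q=\lceil m/\Delta\rceil$ and
$$
V(t)=\psi_Q(\Delta t)^L=\sum_{\nu=0}^{L(Q-1)}v_\nu\,\omega(\nu\Delta t).
$$
The $v_\nu$ are real. If $1\le\abs h\le m/(2\Delta)$, then
$\dist{\Delta h/m}=\Delta\abs h/m\ge1/Q$. So~\eqref{eq:psi} gives the stated
properties of $V$.

Write $W(t)=\sum_{\abs\xi\le d}w_\xi\,\omega(\xi t)$ and define
$$
Y=m\sum_{\nu}\sum_{\abs\xi\le d}v_\nu w_\xi\;
e_{\nu\Delta-\xi}\,e_{\nu\Delta+\xi}^T .
$$
It is Hermitian because $w_{-\xi}=\overline{w_\xi}$.
Equation~\eqref{eq:entries} follows from
$$
m\,(f_j^*e_{\nu\Delta-\xi})(e_{\nu\Delta+\xi}^Tf_{j'})
=\omega\Big(\nu\Delta\,\frac{j'-j}m\Big)\,\omega\Big(\xi\,\frac{j+j'}m\Big).
$$

To count the non-zeros in row $x$, note that $0\le\nu\Delta<Lm$. The integer
$\nu\Delta-\xi$ therefore lies in an interval of length at most $11Lm$, which
contains at most $12L$ integers congruent to $x$. Each of them arises from at
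most $2d/\Delta+1$ pairs $(\nu,\xi)$.
\end{proof}

\subsection{Combining the levels}

\begin{theorem}
\label{thm:construction}
Let $m\ge16$ and $1\le D\le m/2$ be integers, and let $R\ge m^4$. Put
\begin{equation}
\label{eq:L}
L=\lceil2^{D+2}\log_2R\rceil .
\end{equation}
There are a real symmetric circulant $A$ and a real symmetric $X$, both of size
$m$, such that
\begin{enumerate}[(a)]
\item $I\preceq A\preceq2^LI$ and $X\approx_\eps A$ with $\eps=R^{-1/2}$,
\item $X$ has at most $2000\,DL^2m^{1/D}$ non-zeros per row, and
\item $s(A,R)\ge m/(2000L^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first construct a complex Hermitian pair and then make it real. Arguments of
trigonometric polynomials are read modulo one.

\emph{Step 1: the levels.} Let $b=(m/8)^{1/D}$ and $\gamma_l=b^{1-l}/8$ for
$1\le l\le D+1$. Thus $\gamma_1=1/8$ and $\gamma_{D+1}=1/m$.

Let $W_0$ be given by Lemma~\ref{lem:window} for the arc $[1/8,1/2]$ and
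$\eta=1/8$. Let $Y_0$ be the circulant with symbol $W_0(j/m)$. It has at most
$81L$ non-zeros per row.

For $1\le l\le D$, let $W_l$ be given by Lemma~\ref{lem:window} for the arc
$[2\gamma_{l+1},2\gamma_l]$ and $\eta=\gamma_{l+1}$. Its degree is at most
$5L/\gamma_{l+1}\le5Lm$. Let $Y_l$ and $V_l$ be given by
Lemma~\ref{lem:midpoint} for $W_l$ and
$\Delta_l=\lfloor1/(6\gamma_l)\rfloor$. Then
\begin{align}
W_l(t)&\le2^{-L} &&\text{for } t\notin(0,3\gamma_l),\label{eq:Wsmall}\\
\abs{V_l(h/m)}&\le2^{-L} &&\text{for } 0<\dist{h/m}\le3\gamma_l.\label{eq:Vsmall}
\end{align}
Since $\Delta_l\ge1/(12\gamma_l)$, the matrix $Y_l$ has at most
$12L(120Lb+1)\le1452L^2b$ non-zeros per row.

Choose the decreasing weights $M_l=R^{2^{D+2-l}-2}$ for $0\le l\le D$. They
satisfy
\begin{equation}
\label{eq:weights}
M_D=R^2,\qquad M_{l-1}=R^2M_l^2,\qquad R^2M_0\le2^L .
\end{equation}
Define
$$
X'=I+\sum_{l=0}^DM_lY_l .
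$$
This matrix obeys the count in (b).

\emph{Step 2: the diagonal in the Fourier basis.} Let $A'$ be the circulant
with symbol
$$
\alpha_j=f_j^*X'f_j=1+M_0W_0(j/m)+\sum_{l=1}^DM_lW_l(2j/m).
$$
All terms are non-negative, so $1\le\alpha_j\le1+(D+1)M_0\le2^L$.

If $j/m\in[-1/4,0]$, then $j/m$ is at distance at least $1/8$ from $[1/8,1/2]$,
and $2j/m\notin(0,3/8)$. Every window in the sum is then at most $2^{-L}$.
By~\eqref{eq:weights},
\begin{equation}
\label{eq:quiet}
\alpha_j\le1+(D+1)R^{-2}\le2\qquad\text{for } j/m\in[-1/4,0].
\end{equation}

If $j/m\in[\gamma_l,1/2]$, then $j/m$ lies in $[1/8,1/2]$ or in
$[\gamma_{l'+1},\gamma_{l'}]$ for some $1\le l'<l$. One of the windows with
index less than $l$ is then at least $1/2$. Hence, for $1\le l\le D+1$,
\begin{equation}
\label{eq:heavy}
\alpha_j\ge M_{l-1}/2\qquad\text{for } j/m\in[\gamma_l,1/2].
\end{equation}

\emph{Step 3: the off-diagonal entries.} Fix $j\not\equiv j'$ and
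$1\le l\le D$. We claim that
\begin{equation}
\label{eq:offdiag}
\frac{M_l\abs{f_j^*Y_lf_{j'}}}{\sqrt{\alpha_j\alpha_{j'}}}\le\frac{\sqrt2}R .
\end{equation}
If $\abs{f_j^*Y_lf_{j'}}\le2^{-L}$, this follows from~\eqref{eq:weights}.

Otherwise, put $t=j/m$ and $t'=j'/m$. By~\eqref{eq:entries},
\eqref{eq:Wsmall} and~\eqref{eq:Vsmall}, we have $t+t'\equiv\sigma$ for some
$\sigma\in(0,3\gamma_l)$, and $\dist{t-t'}>3\gamma_l$. Write
$t\equiv\sigma/2+u$ with $\abs u\le1/2$, so that $t'\equiv\sigma/2-u$. After
exchanging $j$ and $j'$ if necessary, $u\ge0$. The condition
$\dist{2u}>3\gamma_l$ gives
$$
\tfrac32\gamma_l<u<\tfrac12-\tfrac32\gamma_l,
\qquad\text{and so}\qquad \gamma_l<\sigma/2+u<\tfrac12 .
$$
Thus $\alpha_j\ge M_{l-1}/2=R^2M_l^2/2$ by~\eqref{eq:heavy}. Since
$\alpha_{j'}\ge1$ and $\abs{f_j^*Y_lf_{j'}}\le1$, the claim follows.

In the Fourier basis, $A'^{-1/2}(X'-A')A'^{-1/2}$ has zero diagonal.
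By~\eqref{eq:offdiag}, its other entries have modulus at most $\sqrt2D/R$. Its
norm is therefore at most $\sqrt2Dm/R\le m^2/R\le\eps$. So
$X'\approx_\eps A'$.

\emph{Step 4: passing to real matrices.} Let $N=\lfloor m/8\rfloor$, and let
$\Phi$ be the diagonal matrix with entries $\omega(Nx/m)$. Then
$\Phi f_j=f_{j+N}$. Let $A$ and $X$ be the entry-wise real parts of
$\Phi A'\Phi^*$ and $\Phi X'\Phi^*$.

Unitary similarity, complex conjugation and averaging all preserve the order
$\preceq$, so (a) holds. No new non-zeros appear, so (b) holds. The matrix $A$
is circulant with symbol
$$
a_j=\tfrac12(\alpha_{j-N}+\alpha_{-j-N}).
$$
By~\eqref{eq:quiet}, $a_j\le2$ for $\abs j\le N$. By~\eqref{eq:heavy} with
$l=D+1$, we have $a_{N+1}\ge\alpha_1/2\ge R^2/4$. Since $L\ge16$,
Theorem~\ref{thm:lower} gives (c).
\end{proof}

\begin{remark}
The same estimate gives $a_j\ge R^2/4$ whenever $N<\abs j\le m/2$. The near
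null-space of $A$ is thus spanned by the Fourier vectors with $\abs j\le N$,
and a large gap separates it from the rest of the spectrum.
\end{remark}

\section{Reduction to four non-zeros per row}
\label{sec:four}

We replace each index by a strongly connected cycle of $q$ indices and
distribute the entries of its row over that cycle. Splitting vertices is a
standard way of reducing degrees in graphs; see~\cite{HUZ} for a spectral
treatment. What matters here is that all the cycles together form a circulant
matrix.

\subsection{Spreading the entries}

Let $n=mq$. Define the $n\times m$ matrix $E$ by $E_{xy}=q^{-1/2}$ if
$x\equiv y\pmod m$, and $E_{xy}=0$ otherwise. Then $E^TE=I$, and $E$ maps the
Fourier vector $f_j$ of size $m$ to the Fourier vector $f_{qj}$ of size $n$. We
use two consequences.
\begin{enumerate}[{P}-1]
\item If $A_0$ is a circulant of size $m$, then $EA_0E^T$ is circulant. Its
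symbol at $qj$ is that of $A_0$ at $j$, and it is zero at the other
frequencies.
\item If $C$ is a circulant of size $n$ with symbol $y$, then $E^TCE$ is a
circulant with symbol $(y_{qj})_j$. Since $E^TS^\xi E$ is the shift by $\xi$ in
size $m$, the matrix $E^TCE$ has no more non-zeros per row than $C$.
\end{enumerate}

\begin{lemma}
\label{lem:spread}
Let $X_0$ be real symmetric of size $m$, with at most $q$ non-zeros per row.
There is a real symmetric $\widetilde X$ of size $n$, with at most one
off-diagonal non-zero per row, such that $E^T\widetilde XE=X_0$ and
$$
\|\widetilde X\|\le\max_x\abs{(X_0)_{xx}}+q\max_{x\ne y}\abs{(X_0)_{xy}} .
$$
\end{lemma}
\begin{proof}
Put $(X_0)_{xx}$ on the diagonal at every index congruent to $x$ modulo $m$.
For each pair $\{x,y\}$ with $x\ne y$ and $(X_0)_{xy}\ne0$, choose one
previously unchosen index in each of the two residue classes. Place
$q(X_0)_{xy}$ at the two corresponding symmetric positions. Each class has $q$
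indices, so a choice is always available.

The identity $E^T\widetilde XE=X_0$ is immediate. The norm bound holds because
the off-diagonal part of $\widetilde X$ consists of disjoint $2\times2$ blocks.
\end{proof}

\subsection{The separation}

\begin{theorem}
\label{thm:four}
Let $n$ be a power of two, $D\ge1$ an integer, and $R\ge n^4$. Define $L$
by~\eqref{eq:L}, and assume that $k:=2000\,DL^2n^{1/D}\le n/(32D)$. There are a
real symmetric positive definite circulant $A$ of size $n$ and a real symmetric
$X$ with at most four non-zeros per row such that
$$
X\approx_{1/n}A,\qquad \kappa(A)\le2^{4L+2},\qquad
s(A,R)\ge\frac{n^{1-1/D}}{8\cdot10^6\,DL^4}.
$$
\end{theorem}
\begin{proof}
Let $q$ be the power of two with $k\le q<2k$, and let $m=n/q$. Then $m\ge16D$.
Let $A_0$ and $X_0$ be given by Theorem~\ref{thm:construction} for $m$, $D$ and
$R$. The matrix $X_0$ has at most $q$ non-zeros per row, so
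Lemma~\ref{lem:spread} provides $\widetilde X$. Put $\mu=2^{4L}$ and
$$
T=2I-S^m-S^{-m},\qquad A=EA_0E^T+\mu T,\qquad X=\widetilde X+\mu T .
$$
A row of $X$ has one diagonal entry, two further entries from $T$, and at most
one more from $\widetilde X$.

The symbol of $T$ is $4\sin^2(\pi j/q)$. It vanishes if $q$ divides $j$, and
lies in $[16/q^2,4]$ otherwise. By P-1, and since $q^2\le R^{1/2}$ and
$2^L\ge R^8$, the matrix $A$ is a circulant with eigenvalues in $[1,4\mu]$.
Moreover,
$$
A^{-1/2}=EA_0^{-1/2}E^T+Z,\qquad \norm Z\le\frac{q}{4\sqrt\mu}\le1 .
$$

Let $\mathcal E=X-A=\widetilde X-EA_0E^T$. From $\norm{X_0}\le2^{L+1}$ we get
$\norm{\mathcal E}\le(2q+3)2^L\le3q\,2^L$. Expand
$A^{-1/2}\mathcal EA^{-1/2}$ into four terms. The term without $Z$ is
$$
EA_0^{-1/2}(X_0-A_0)A_0^{-1/2}E^T,
$$
whose norm is at most $R^{-1/2}$. Each of the other three has norm at most
$\norm Z\norm{\mathcal E}$. Therefore
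$$
\norm{A^{-1/2}\mathcal EA^{-1/2}}\le R^{-1/2}+\tfrac94q^22^{-L}
\le2R^{-1/2}\le1/n .
$$

Finally, let $C$ be a circulant with $\kappa(A^{-1}C)\le R$. By P-1 and P-2,
the eigenvalues of $A_0^{-1}E^TCE$ are among those of $A^{-1}C$. Hence
$$
s(A,R)\ge s(A_0,R)\ge\frac{m}{2000L^2}\ge\frac{n}{4000\,kL^2},
$$
which is the stated bound.
\end{proof}

\begin{corollary}
\label{cor:main}
Fix $0<\delta<1$ and $\beta\ge4$. There is a constant $c=c(\delta,\beta)$ such
that, for all sufficiently large $n$, each of the following statements holds
for some real symmetric positive definite circulant $A$ of size $n$ and some
real symmetric $X\approx_{1/n}A$.
\begin{enumerate}[(a)]
\item If $n$ is a power of two, then $X$ has at most four non-zeros per row,
$\kappa(A)\le n^c$, and $s(A,n^\beta)\ge n^{1-\delta}$.
\item If $n$ is a power of two, then $X$ has at most four non-zeros per row,
$\log_2\kappa(A)\le2^{\sqrt{\log_2n}}$, and
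$s(A,n^\beta)\ge n\,2^{-5\sqrt{\log_2n}}$.
\item With no divisibility condition on $n$, the matrix $X$ has at most
$n^\delta$ non-zeros per row, $\kappa(A)\le n^c$, and
$s(A,n^\beta)\ge n/(c\log^2n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $R=n^\beta$. For (a) and (c), take $D=\lceil2/\delta\rceil$, so that
$L=O(\log n)$ and $n^{1/D}\le n^{\delta/2}$. Apply Theorem~\ref{thm:four} for
(a), and Theorem~\ref{thm:construction} with $m=n$ for (c).

For (b), put $\ell=\sqrt{\log_2n}$ and $D=\lceil\ell/2\rceil$. Then
$n^{1/D}\le2^{2\ell}$ and $L=O(\ell^22^{\ell/2})$. Theorem~\ref{thm:four}
applies for large $n$ and gives $s(A,R)\ge n\,2^{-4\ell-O(\log\ell)}$.
\end{proof}

\begin{remark}
Consider any sparsification algorithm that maps circulant matrices to circulant
matrices, such as that of~\cite{J1} with any choice of its parameters. On the
input in (a), its output $C$ is singular, or has $\kappa(A^{-1}C)>n^\beta$, or
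has at least $n^{2-\delta}$ non-zeros. An unstructured matrix with at most $4n$
non-zeros achieves $\kappa(X,A)\le(n+1)/(n-1)$.
\end{remark}

\begin{remark}
By Lemma~\ref{lem:average}, it is not enough to give up constant values along
the diagonals. In (a), every Hermitian positive definite $Y$ with
$\kappa(Y,A)\le n^\beta$ has non-zeros on at least $n^{1-\delta}$ cyclic
diagonals. This excludes Toeplitz preconditioners with few diagonals, and also
variable-coefficient preconditioners with a small translation-invariant
stencil.
\end{remark}

\section{Bounds related to the condition number}
\label{sec:kappa}

The intended inputs in~\cite{J1} have moderate condition numbers. We prove two
bounds for that regime. The first limits the cost of circulant structure in
terms of $\kappa(A)$. The second shows that its linear dependence on
$\kappa(A)$ cannot be improved.

\subsection{An upper bound}

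We sample rows at random, in the same spirit as the sampling of generators
in~\cite{AR}.

\begin{theorem}
\label{thm:upper}
Let $A$ be a Hermitian positive definite circulant of size $n\ge2$. Let $X$ be
Hermitian positive definite, with at most $k$ non-zeros per row and
$\kappa(X,A)\le K$. For $0<\eps<1$, there is a Hermitian positive definite
circulant $C$ with $\kappa(A^{-1}C)\le K(1+\eps)/(1-\eps)$ and at most
$$
10\,k^{3/2}K\,\kappa(A)\,\eps^{-2}\ln(4n)
$$
non-zeros per row.
\end{theorem}
\begin{proof}
Put $\lambda=K\kappa(A)$, and scale $X$ so that
$I\preceq X\preceq\lambda I$. Let $C_x$ be the circulant whose row $x$ equals
that of $X$. Its symbol is $p_x(j)=(Xf_j)(x)/f_j(x)$. Write
$\theta_j=f_j^*Xf_j\ge1$. For a uniformly random $x$,
$$
\mathbb E\,p_x(j)=\theta_j,\qquad
\mathbb E\abs{p_x(j)}^2=\norm{Xf_j}^2\le\lambda\theta_j,\qquad
\abs{p_x(j)}\le\sqrt k\,\lambda .
$$
The last bound holds because a row of $X$ has norm at most $\lambda$. Thus
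$\operatorname{Re}p_x(j)/\theta_j$ has mean one and variance at most $\lambda$,
and differs from its mean by at most $2\sqrt k\,\lambda$.

Let $C$ be the Hermitian part of the average of
$M=\lceil4\sqrt k\,\lambda\,\eps^{-2}\ln(4n)\rceil$ independent copies of
$C_x$, and let $y$ be its symbol. Bernstein's inequality gives
$$
\mathbb P\big(\abs{y_j/\theta_j-1}>\eps\big)
\le2\exp\Big(-\frac{M\eps^2}{4\sqrt k\,\lambda}\Big)\le\frac1{2n}.
$$
So some outcome has $\abs{y_j/\theta_j-1}\le\eps$ for all $j$. The numbers
$\theta_j/a_j$ lie between the extreme eigenvalues of $A^{-1}X$, which gives
the bound on $\kappa(A^{-1}C)$. Finally, $C$ has at most $2kM$ non-zeros per
row.
\end{proof}

\subsection{A lower bound with linear dependence}

We need the following consequence of Friedman's theorem~\cite{Friedman}. There
is a constant $d$ such that, for every sufficiently large $m$, some $d$-regular
graph on $m$ vertices has a normalized adjacency matrix with all but one of its
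eigenvalues in $[-1/50,1/50]$.

\begin{theorem}
\label{thm:paley}
Let $m\equiv1\pmod4$ be a sufficiently large prime, and let $n$ be a multiple
of $m^2$. There are a real symmetric positive definite circulant $A$ of size
$n$ with $\kappa(A)=2\cdot10^4\,m$, and a real symmetric $X\approx_{1/10}A$
with at most $d+2$ non-zeros per row, with the following property. Every
Hermitian positive definite circulant $C$ with $\kappa(A^{-1}C)\le2$ has at
least $m/3$ non-zeros per row.
\end{theorem}
\begin{proof}
Assume first that $n=m^2$, and use the matrix $E$ of Section~\ref{sec:four}
with $q=m$. Let $\chi$ be the Legendre symbol modulo $m$, and put
$$
A_0=I+\frac1{2\sqrt m}\sum_\xi\chi(\xi)S^\xi .
$$
This matrix of size $m$ is real symmetric. By the evaluation of the quadratic
Gauss sum, its symbol is $a_j=1+\chi(j)/2$. Lemma~\ref{lem:spread} with
$X_0=A_0$ gives $\widetilde X$ with $\|\widetilde X\|\le1+\sqrt m/2$.

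Place a copy of the $d$-regular graph on each residue class modulo $m$, and let
$G$ be the normalized adjacency matrix of the union. With $\Pi=EE^T$ we have
$(G-\Pi)E=0$ and $\norm{G-\Pi}\le1/50$. Put $\mu=10^4m$ and
$$
A=EA_0E^T+\mu(I-\Pi),\qquad X=\widetilde X+\mu(I-G).
$$
Then $A$ is circulant, $\kappa(A)=2\mu$, and $X$ has at most $d+2$ non-zeros
per row.

We have $X-A=\mathcal E-\mu(G-\Pi)$, where $\mathcal E=\widetilde X-EA_0E^T$
satisfies $E^T\mathcal EE=0$ and $\norm{\mathcal E}\le2\sqrt m$. Using
$A^{-1/2}=EA_0^{-1/2}E^T+\mu^{-1/2}(I-\Pi)$ and
$\|A_0^{-1/2}\|=\sqrt2$, we obtain
$$
\norm{A^{-1/2}(X-A)A^{-1/2}}
\le4\sqrt{\frac{2m}\mu}+\frac{2\sqrt m}\mu+\frac1{50}<\frac1{10}.
$$

Let $C$ be as in the statement, with $s$ non-zeros per row. By P-2, $E^TCE$ has
at most $s$ non-zeros per row. After scaling, its symbol $y$ satisfies
$\abs{y_j-a_j}\le a_j/3$. At least $m-1-s$ coefficients of $A_0$ of modulus
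$1/(2\sqrt m)$ are absent from $E^TCE$. Parseval's identity gives
$$
\frac{m-1-s}{4m}\le\frac1m\sum_j\abs{y_j-a_j}^2
\le\frac1{9m}\sum_ja_j^2\le\frac5{36}.
$$
Hence $s\ge4m/9-1\ge m/3$.

If $n=m^2r$, use $A\otimes I_r$, which is circulant, and $X\otimes I_r$. Given
a competitor $C$ of size $n$, take its principal submatrix on the multiples of
$r$. This is a Hermitian positive definite circulant with no more non-zeros per
row. It inherits all inequalities $\lambda_1A\preceq C\preceq\lambda_2A$, so
the case already proved applies.
\end{proof}

\begin{remark}
Theorems~\ref{thm:upper} and~\ref{thm:paley} differ by a factor of order
$\log n$ when $k$ is bounded and $\kappa(A)$ is at most of order $\sqrt n$. We
have not closed this gap, nor determined the dependence on $\kappa(A)$ beyond
that range. We also do not know whether the factor $2^{-5\sqrt{\log_2n}}$ in
Corollary~\ref{cor:main}(b) can be replaced by a constant.
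\end{remark}

\end{document}
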